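\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\RBF}{\textsc{RBF}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Best of Both Worlds with Entitlements:\\
Tight Proportionality Bounds for Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

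\begin{abstract}
When indivisible goods are divided among agents with entitlements
$w_1,\dots,w_n$, a natural goal is a lottery that is ex-ante \emph{weighted
proportional} ($\WPROP$) and ex-post \emph{weighted proportional up to one good}
($\WPROP1$). Hoefer, Schmalhofer and Varricchio showed that such a lottery
exists for XOS valuations. We study how much of this result survives for
monotone subadditive valuations.

We first determine all achievable ex-post guarantees. Each agent $i$ can be
guaranteed a fraction $\theta_i\in(0,1]$ of her total value up to one good if
and only if $\sum_i 1/\floor{1/\theta_i}\le 1$. Hence an entitlement vector
always admits a $\WPROP1$ allocation exactly when all its entries are unit
fractions. We then construct, for arbitrary entitlements, a lottery that is
ex-ante $\frac12$-$\WPROP$ and ex-post $\frac12$-$\WPROP1$. In the worst case
over entitlements, neither factor can exceed $\frac12$ as long as the ex-post
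factor is positive. Finally, we show that both factors can tend to $1$
simultaneously as the largest entitlement tends to $0$.
\end{abstract}

\section{Introduction}

In fair division, a set $\G$ of $m$ indivisible goods has to be split among a
set $\N$ of $n$ agents, where agent $i$ values bundles by a function $v_i$. The
agents often have different claims, as heirs or shareholders do. These claims
are modeled by \emph{entitlements} $w_i>0$ that sum to one. The most basic
requirement is \emph{weighted proportionality} ($\WPROP$), which asks that agent
$i$ receive value at least $w_i\cdot v_i(\G)$.

A single good shows that this can be impossible. One may instead require it only
in expectation (ex-ante), or only after adding one more good to the agent's
bundle ($\WPROP1$). A \emph{Best of Both Worlds} (BoBW) result provides one
lottery that is fair in expectation and approximately fair in every outcome
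(ex-post).

Hoefer, Schmalhofer and Varricchio~\cite{HSV} studied BoBW with entitlements.
They showed that their envy-based guarantees break down as soon as one agent is
not additive. Proportionality is more robust: an ex-ante $\WPROP$ and ex-post
$\WPROP1$ lottery exists for all XOS valuations. Their proof replaces $v_i$ by
an additive function $f_i\le v_i$ with $f_i(\G)=v_i(\G)$.

The next class in the usual hierarchy is that of subadditive valuations. Here the
best additive lower bound may capture only a $\Theta(1/\log m)$ fraction of
$v_i(\G)$~\cite{BR}, so the argument loses a logarithmic factor on both sides.
We ask how much of this loss is unavoidable.

\subsection{Our Contribution}

All results are for monotone subadditive valuations.

We first characterize the achievable ex-post guarantees
(Theorem~\ref{thm:expost}). Fractions $\theta_1,\dots,\theta_n\in(0,1]$ of the
agents' total values can be guaranteed up to one good in every instance if and
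only if
\[
  \sum_{i\in\N}\frac{1}{\floor{1/\theta_i}}\le 1 .
\]
If the condition holds, an allocation can be found in expected polynomial time
with value queries. If it fails, there are instances in which even $\Omega(m)$
additional goods per agent do not help. So the existence of $\WPROP1$ allocations
depends on the arithmetic of the entitlements. They always exist for
$(\frac12,\frac13,\frac16)$, whereas the best factor for $(\frac35,\frac25)$ is
$\frac56$.

We then determine the worst-case trade-off between the two worlds
(Theorem~\ref{thm:half} and Corollary~\ref{cor:region}). For
$\alpha,\beta\in[0,1]$, an ex-ante $\alpha$-$\WPROP$ and ex-post
$\beta$-$\WPROP1$ lottery exists for all entitlements and all subadditive
valuations if and only if
\[
  \beta=0\qquad\text{or}\qquad\max\{\alpha,\beta\}\le\tfrac12 .
\]
In particular, apart from giving up the ex-post guarantee entirely, weakening one
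factor does not allow the other to pass $\frac12$.

The instances behind this bound have one agent with entitlement close to $1$. If
all entitlements are at most $\omega\le\frac12$, we show that a lottery with
$\alpha=\beta=1-O(\sqrt{\omega\log(1/\omega)})$ exists (Theorem~\ref{thm:small}).
We do not know whether this rate is optimal; our lower bound on the loss is
$\Omega(\omega)$.

The lower bounds come from simple staircase valuations, and most of the work is
in showing that nothing worse can happen. We fill bags one after another along a
random order of the goods. A reflection argument shows that earlier bags never
increase the expected amount that an agent consumes. This lets us analyze each
agent against copies of herself and then add up the results for different agents.

\subsection{Related Work}

We discuss only the closest work. Aziz et al.~\cite{AFSV} established BoBW for
additive valuations and equal entitlements. With entitlements, $\WPROP1$ was
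studied by Aziz, Moulin and Sandomirskiy~\cite{AMS}. BoBW lotteries were given
in~\cite{HSV,AGM} for goods and in~\cite{LLTZ} for additive mixed manna.

For subadditive valuations and \emph{equal} entitlements, Andersen et
al.~\cite{ACIS} compute an allocation that is proportional up to one good, even
without monotonicity. This covers the case $\theta_i=1/n$ of
Theorem~\ref{thm:expost}. Their algorithm exchanges bundles along envy cycles,
which relies on the agents being symmetric. Also for equal entitlements, Feldman
et al.~\cite{FMNP} and Kavitha et al.~\cite{KPVVY} combine an ex-ante factor of
$\frac12$ with envy-based ex-post guarantees.

Another line of work uses different benchmarks. Feige~\cite{Feige26} approximates
the maximum expectation share ex-ante and the maximin share ex-post for equal
entitlements, and describes an obstacle to handling unequal ones. A recent
preprint~\cite{ConstMMS} obtains a constant approximation of the maximin share
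for subadditive valuations and also works with entitlements. These shares can be
much larger than the proportional share, and our results do not approximate them.
Our aim is the exact thresholds for proportionality.

Several of our ingredients are known. Bag filling and the separate treatment of
large goods are standard; see, e.g.,~\cite{GHSSY,Feige26}. Averaging over a
random order is in the spirit of Lubell's proof of Sperner's
theorem~\cite{Lubell}, and random bundles also underlie quantile
shares~\cite{BFHN}. A fixed order would not suffice for us, because with
entitlements even additive agents may need disconnected pieces~\cite{SH}. The
staircase $u_1$ below is a familiar example of a subadditive function that is not
XOS; see, e.g.,~\cite{Feige09}. Section~\ref{sec:small} uses Harris'
inequality~\cite{Harris} and a moment bound for ``new better than used''
distributions~\cite{BP}, whose short proof we include.

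\section{Preliminaries}

An instance has $n\ge2$ agents and $m\ge1$ goods. Every valuation
$v_i:2^\G\to\mathbb{R}_{\ge0}$ is monotone and has $v_i(\emptyset)=0$. We scale
valuations so that $v_i(\G)=1$. An agent with $v_i(\G)=0$ is satisfied by any
bundle, so her valuation can be replaced by an arbitrary one. We write $v_i(g)$
for $v_i(\{g\})$. Algorithms use \emph{value queries}, which return $v_i(S)$ for
given $i$ and $S$.

\paragraph{Classes of Valuations.}
A valuation $v$ is \emph{additive} if $v(S)=\sum_{g\in S}v(g)$, \emph{XOS} if it
is a maximum of additive valuations, and \emph{subadditive} if
$v(S\cup T)\le v(S)+v(T)$ for all $S,T\subseteq\G$. Each class contains the
previous one. All valuations below are subadditive unless stated otherwise.

\paragraph{Entitlements.}
The entitlements satisfy $w_i>0$ and $\sum_iw_i=1$. A \emph{unit fraction} is a
number $1/k$ with $k$ a positive integer.

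\begin{example}[Staircase valuations]\label{ex:stair}
For integers $1\le r<m$, let
\[
  u_r(S)=\frac1{r+1}\left\lceil\frac{r\,|S|}{m-1}\right\rceil .
\]
This function is monotone, and it is subadditive because
$\ceil{x+y}\le\ceil x+\ceil y$. Since $r<rm/(m-1)\le r+1$, we have $u_r(\G)=1$.
Moreover,
\begin{equation}\label{eq:stair}
  u_r(S)\le\frac1{r+1}\qquad\text{whenever}\qquad |S|\le\frac{m-1}{r}.
\end{equation}
For instance, $u_1$ gives value $\frac12$ to every nonempty proper subset of
$\G$.\hfill$\blacksquare$
\end{example}

\subsection{Weighted Fairness Notions}

An allocation $A=(A_1,\dots,A_n)$ is a partition of $\G$ into possibly empty
bundles. The value of a bundle \emph{up to one good} is
\[
  v_i^+(S)=\max_{g\in\G}v_i(S\cup\{g\}).
\]

\begin{definition}[Targets and $\beta$-$\WPROP1$]
An allocation $A$ \emph{meets the targets} $\theta_1,\dots,\theta_n$ if
$v_i^+(A_i)\ge\theta_i$ for all $i\in\N$. For $\beta\in[0,1]$, it is
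$\beta$-$\WPROP1$ if it meets the targets $\beta w_1,\dots,\beta w_n$. For
$\beta=1$ we write $\WPROP1$.
\end{definition}

Both $v_i$ and $v_i^+$ are monotone. It therefore suffices to construct disjoint
bundles; leftover goods can be assigned arbitrarily.

\subsection{Random Allocations}

A \emph{lottery} is a probability distribution over allocations. It is
\emph{ex-ante $\alpha$-$\WPROP$} if $\E[v_i(A_i)]\ge\alpha w_i$ for all $i$, and
\emph{ex-post $\beta$-$\WPROP1$} if all allocations in its support are
$\beta$-$\WPROP1$. Handing all goods to agent $i$ with probability $w_i$ achieves
$(\alpha,\beta)=(1,0)$.

\paragraph{Positions and Demands.}
Our constructions give every good $g$ an independent uniform \emph{position}
$p_g\in(0,1)$. We ignore the null event that two positions coincide, and write
$\G(x,y]=\{g: x<p_g\le y\}$.

A \emph{demand} is a nonempty family $\U\subseteq2^\G$ that is closed under
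taking supersets. It lists the bundles that an agent accepts. Define
\[
  T_\U=\min\{s\ge0:\G(0,s]\in\U\},\qquad
  S_\U=\G(0,T_\U],\qquad
  c(\U)=\E[T_\U].
\]
We call $S_\U$ the \emph{solo bag} and $c(\U)$ the \emph{cost} of $\U$. Let
$\overline T_\U$ be the value of $T_\U$ for the mirrored positions $1-p_g$, that
is, the length needed when starting from the right end. It has the same
distribution as $T_\U$.

\section{Subadditive Valuations with Entitlements}

We begin with single allocations, and then use the same tool to build lotteries.

\subsection{Ex-post $\WPROP1$}

This subsection proves the following characterization.

\begin{theorem}\label{thm:expost}
Let $\theta_1,\dots,\theta_n\in(0,1]$ and $s=\sum_i1/\floor{1/\theta_i}$.
\begin{enumerate}
\item If $s\le1$, every subadditive instance has an allocation that meets the
targets. It can be computed in expected polynomial time with value queries.
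\item If $s>1$, then for all sufficiently large $m$ there is a subadditive
instance with $m$ goods in which no allocation meets the targets. This remains
true if every agent may add $\frac{s-1}{2n}\,m$ goods instead of one.
\end{enumerate}
\end{theorem}

Our algorithm \textsc{RandomBagFilling} (\RBF) serves a sequence of demands from
left to right. Each demand takes the shortest acceptable interval that starts
where the previous one ended; see Algorithm~\ref{alg}. The bags depend only on
the order of the positions, so an implementation needs only a random permutation.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Demands $\U_1,\dots,\U_r$}
\KwOut{Disjoint bags $B_1,\dots,B_r$}
draw independent uniform positions $p_g\in(0,1)$ and set $\sigma_0\gets0$\;
\For{$j=1,\dots,r$}{
  $\sigma_j\gets$ the least $x\in[\sigma_{j-1},1]$ with
  $\G(\sigma_{j-1},x]\in\U_j$, or $1$ if there is none\;
  $B_j\gets\G(\sigma_{j-1},\sigma_j]$\;
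}
\caption{\textsc{RandomBagFilling}\label{alg}}
\end{algorithm}

A run \emph{succeeds} if $\sigma_r<1$. In that case $B_j\in\U_j$ for all $j$.
Otherwise, let $h$ be the first index with $\sigma_h=1$. Then $B_1,\dots,B_h$
cover $\G$, and $B_h\notin\U_h$ because no good has position $1$. In every run,
removing the last good from a nonempty bag $B_j$ gives a set outside $\U_j$.

\begin{example}[\RBF\ at work]
There are six goods. Agent $1$ values $a_1,a_2,a_3$ and agent $2$ values
$b_1,b_2,b_3$, additively at $\frac13$ each. Both have target $\frac12$, so each
accepts any bundle that contains one of her own goods. Both demands cost
$\frac14$, the mean of the smallest of three positions. The order
$b_1,a_1,a_2,b_2,a_3,b_3$ yields the bags $\{b_1,a_1\}$ and $\{a_2,b_2\}$. The
order $b_1,b_2,b_3,a_1,a_2,a_3$ fails, because the first bag contains everything
that agent $2$ values.\hfill$\blacksquare$
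\end{example}

The goods left for a later demand are a biased sample of $\G$. The next lemma
shows that its bag is nevertheless contained in an unbiased solo bag.

\begin{lemma}[Reflection]\label{lem:reflect}
For every $j$, one can define a pair $(T_j,S_j)$, as a function of the positions
and with the distribution of $(T_{\U_j},S_{\U_j})$, such that
\[
  \sigma_j=\min\{1,\sigma_{j-1}+T_j\},\qquad B_j\subseteq S_j,
  \qquad\text{and}\qquad B_j=S_j\ \text{ if }\sigma_j<1 .
\]
Moreover, $(\sigma_{j-1},T_j)$ has the same distribution as
$(\sigma_{j-1},\overline T_{\U_j})$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_{j-1}$ and $R=\G(\sigma,1]$. The set $R$ and the positions of
the goods outside $R$ determine $\sigma$. Moving the goods of $R$ within
$(\sigma,1)$ changes neither $\sigma$ nor $R$. Hence, conditional on $R$ and on
the positions outside $R$, the positions in $R$ are independent and uniform in
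$(\sigma,1)$.

Set $\hat p_g=1+\sigma-p_g$ for $g\in R$, and $\hat p_g=p_g$ otherwise. By the
previous paragraph, $\hat p$ has the same distribution as $p$ and leads to the
same value of $\sigma_{j-1}$. The mirrored vector $p'=1-\hat p$ therefore also
consists of independent uniform positions. Let $(T_j,S_j)$ be
$(T_{\U_j},S_{\U_j})$ evaluated at $p'$. This gives both claims about
distributions.

We have $p'_g=p_g-\sigma<1-\sigma$ for $g\in R$, and $p'_g=1-p_g\ge1-\sigma$ for
$g\notin R$. So for $0\le x<1-\sigma$, the goods with $p'_g\le x$ are exactly
those of $\G(\sigma,\sigma+x]$. If $T_j<1-\sigma$, it follows that
$\sigma_j=\sigma+T_j$ and $B_j=S_j$. Otherwise $\sigma_j=1$ and
$B_j=R\subseteq S_j$.
\end{proof}

We apply the lemma in two ways: to different demands, and to copies of a single
demand.

\begin{lemma}\label{lem:add}
A run of \RBF\ on $\U_1,\dots,\U_r$ succeeds with probability at least
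$1-\sum_jc(\U_j)$. For every good $g$, it succeeds and leaves $g$ unassigned with
probability at least $1-\sum_j\Prob(g\in S_{\U_j})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reflect}, $\Prob(\sigma_r=1)\le\E[\sigma_r]\le\sum_jc(\U_j)$
and $\Prob(g\in B_j)\le\Prob(g\in S_{\U_j})$. If $g$ is in no bag, then
$\sigma_r<p_g<1$, so the run succeeds.
\end{proof}

\begin{lemma}\label{lem:copies}
If \RBF\ always succeeds on $k$ copies of $\U$, then
$c(\U)\le\frac{m}{m+1}\cdot\frac1k$, and $\Prob(g\in S_\U)\le\frac1k$ for every
good $g$.
\end{lemma}

\begin{proof}
Since the run always succeeds, Lemma~\ref{lem:reflect} gives
$\sigma_k=\sum_jT_j$ and $B_j=S_j$ for all $j$. Thus
$k\,c(\U)=\E[\sigma_k]\le\E[\max_gp_g]=\frac m{m+1}$. The $k$ bags are disjoint
and each is distributed as $S_\U$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:prop1}
Let $v$ be subadditive, $k$ a positive integer, and
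$\U=\{S:v^+(S)\ge1/k\}$. Then $v(S_\U)<1/k$ always holds, and
$c(\U)\le\frac m{m+1}\cdot\frac1k$.
\end{lemma}

\begin{proof}
Run \RBF\ on $k$ copies of $\U$. If a bag $B$ is nonempty with last good $g$,
then $B\setminus\{g\}\notin\U$, so $v(B)\le v^+(B\setminus\{g\})<1/k$. Hence all
bags, including $B_1=S_\U$, have value less than $1/k$. By subadditivity they do
not cover $\G$. So the run always succeeds, and Lemma~\ref{lem:copies} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expost}]
Let $r_i=\floor{1/\theta_i}$, so that $\frac1{r_i+1}<\theta_i\le\frac1{r_i}$.

\smallskip\noindent\emph{The case $s\le1$.}
Run \RBF\ on the demands $\U_i=\{S:v_i^+(S)\ge1/r_i\}$. By
Lemma~\ref{lem:prop1}, their total cost is at most $\frac m{m+1}$. By
Lemma~\ref{lem:add}, a run succeeds with probability at least $\frac1{m+1}$, and
then its bags meet the targets. One run takes $O(m(m+n))$ value queries, and we
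repeat until a run succeeds.

\smallskip\noindent\emph{The case $s>1$.}
Let $\gamma=\frac{s-1}{2n}$, and let $m$ be larger than $1/\gamma$ and all $r_i$.
Give agent $i$ the valuation $u_{r_i}$. If she reaches $\theta_i$ after adding at
most $\gamma m$ goods to $A_i$, then $|A_i|+\gamma m>(m-1)/r_i$
by~\eqref{eq:stair}. Summing over the agents gives $\frac{1+s}2\,m>s(m-1)$. This
is false for $m\ge\frac{2s}{s-1}$.
\end{proof}

\begin{corollary}\label{cor:expost}
For subadditive valuations, the following hold.
\begin{enumerate}
\item Every instance has an allocation that meets the targets
$1/\ceil{1/w_i}>w_i/(1+w_i)$.
\item An entitlement vector admits a $\WPROP1$ allocation in every instance if
and only if all its entries are unit fractions.
\item For every integer $r\ge1$, the largest $\beta$ for which all instances with
$\max_iw_i\le1/r$ have a $\beta$-$\WPROP1$ allocation is $\frac r{r+1}$.
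\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from $\sum_i1/\ceil{1/w_i}\le\sum_iw_i=1$. For the
second, $1/\floor{1/w_i}\ge w_i$, with equality exactly for unit fractions.

In the third claim, the factor $\frac r{r+1}$ is achievable by the first. Given
$\beta>\frac r{r+1}$, take $r$ agents with entitlement $(1-\eta)/r$ and one with
entitlement $\eta$. For small $\eta>0$, each of the first $r$ targets exceeds
$\frac1{r+1}$ and so contributes at least $1/r$ to $s$. The last agent
contributes a positive amount, so $s>1$.
\end{proof}

The rounding of $w_i$ down to a unit fraction is necessary even if $i$ is the
only non-additive agent.

\begin{proposition}\label{prop:one}
For every entitlement vector and every agent $i$, there is an instance in which
$v_i$ is subadditive, all other valuations are additive, and the following holds.
Every allocation that satisfies $\WPROP1$ for the other agents has
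$v_i^+(A_i)\le1/\ceil{1/w_i}$.
\end{proposition}

\begin{proof}
Let $r=\ceil{1/w_i}-1\ge1$, so that $w_i<1/r$. Take $v_i=u_r$, and
$v_j(S)=|S|/m$ for $j\ne i$. Each agent $j\neq i$ needs at least $w_jm-1$ goods.
Hence $|A_i|+1\le w_im+n\le(m-1)/r$ for large $m$, and~\eqref{eq:stair} applies.
\end{proof}

\subsection{Ex-ante $\frac12$-$\WPROP$ and Ex-post $\frac12$-$\WPROP1$}

The bags of Lemma~\ref{lem:prop1} give no ex-ante guarantee. For example, an
agent who cares about a single good accepts the empty bag. We now add the best
possible worst-case ex-ante factor.

\begin{theorem}\label{thm:half}
For arbitrary entitlements and subadditive valuations, there is a lottery over at
most $n$ allocations that is ex-ante $\frac12$-$\WPROP$ and ex-post
$\frac12$-$\WPROP1$. It can be computed with value queries in expected time
polynomial in $m$ and $1/\min_iw_i$.
\end{theorem}

Every agent $i$ spends a part $e_i\le w_i$ of her entitlement on a bag of value
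at least $e_i/2$ that also secures her ex-post guarantee. The unspent
entitlements are pooled, and the pool goes to one random agent.

Let $k_i=\ceil{1/w_i}\ge2$ and $b_i=\frac1{2(k_i-1)}$. Note that $b_i>w_i/2$.
Define
\[
  e_i=\begin{cases}0&\text{if }v_i(g)\ge b_i\text{ for some good }g,\\
  1/k_i&\text{otherwise,}\end{cases}
  \qquad
  \U_i=\{S:\ v_i(S)\ge e_i/2\ \text{ and }\ v_i^+(S)\ge b_i\}.
\]

\begin{lemma}\label{lem:base}
For every agent $i$ and good $g$, we have $c(\U_i)\le\frac m{m+1}\,e_i$ and
$\Prob(g\in S_{\U_i})\le e_i$.
\end{lemma}

\begin{proof}
If $e_i=0$, then $\emptyset\in\U_i$ and both quantities are zero. Otherwise, drop
the index $i$ and put $a=\frac1{2k}$. Every good has value less than $b$, and
\[
  ka+(k-1)b=1,\qquad kb\le1 .
\]
By Lemma~\ref{lem:copies}, it suffices to show that \RBF\ always succeeds on $k$
copies of $\U$. Suppose that it fails, and let $h\le k$ be the first index with
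$\sigma_h=1$. Then $B_1,\dots,B_h$ cover $\G$ and $B_h\notin\U$.

For $j<h$, the bag $B_j$ is nonempty. Let $g_j$ be its last good. As
$B_j\setminus\{g_j\}\notin\U$, we have
\[
  \text{(I)}\quad v(B_j\setminus\{g_j\})<a
  \qquad\text{or}\qquad
  \text{(II)}\quad v(B_j)<b .
\]
Either way, $v(B_j)<a+b$. Since $B_h\notin\U$, one of the following cases
applies.
\begin{itemize}
\item $v(B_h)<a$. Then $v(\G)<(k-1)(a+b)+a=1$.
\item $v^+(B_h)<b$, and some $j<h$ satisfies (I). Moving $g_j$ to $B_h$ shows
that $v(B_j\cup B_h)<a+b$. Then $v(\G)<(k-1)(a+b)<1$.
\item $v^+(B_h)<b$, and all $j<h$ satisfy (II). Then $v(\G)<kb\le1$.
\end{itemize}
Each case contradicts $v(\G)=1$.
\end{proof}

The agent who receives the pool holds a total entitlement $W$ that need not be a
unit fraction. To give her value $W/2$ without any loss from rounding, we let two
bags overlap in one good in the analysis.

\begin{lemma}\label{lem:pool}
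Let $W\in(0,1]$, and let $v$ be subadditive with $v(g)<W/2$ for all goods $g$.
Then the demand $\U=\{S:v(S)\ge W/2\}$ has cost at most $1/(\floor{1/W}+1)$,
which is less than $W$.
\end{lemma}

\begin{proof}
Let $r=\floor{1/W}$ and run \RBF\ on $r$ copies of $\U$. Every bag has value less
than $W$. So before each bag is filled, the remaining goods have value at least
$1-(r-1)W\ge W$. Hence the run always succeeds, and $\E[\sigma_r]=r\,c(\U)$ by
Lemma~\ref{lem:reflect}.

We claim that $\sigma_r+\overline T_\U\le1$. Otherwise, the open intervals
$(\sigma_{r-1},\sigma_r)$ and $(1-\overline T_\U,1)$ cover $(\sigma_{r-1},1)$. By
the minimality of $\sigma_r$ and $\overline T_\U$, the goods in each of them have
value less than $W/2$. This contradicts $v(\G(\sigma_{r-1},1])\ge W$. Taking
expectations in the claim gives $(r+1)\,c(\U)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
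Let $D=\sum_i(w_i-e_i)=1-\sum_ie_i\ge0$ be the size of the pool.

\smallskip\noindent\emph{The support.}
Fix an agent $j$ and put $W=e_j+D=1-\sum_{i\ne j}e_i$, so that $w_j\le W\le1$. We
construct an allocation $A^j$ with
\begin{equation}\label{eq:Aj}
  v_j(A^j_j)\ge\frac{e_j+D}2
  \qquad\text{and}\qquad
  A^j_i\in\U_i\ \text{ for all }i\ne j .
\end{equation}

Suppose first that $v_j(g)\ge W/2$ for some good $g$. Run \RBF\ on the demands
$\U_i$ with $i\ne j$. By Lemmas~\ref{lem:add} and~\ref{lem:base}, with
probability at least $W\ge w_j$ the run succeeds and leaves $g$ unassigned. We
then give $g$ to agent $j$.

Otherwise, add the demand $\{S:v_j(S)\ge W/2\}$ to this run. By
Lemmas~\ref{lem:add}, \ref{lem:base} and~\ref{lem:pool}, the run succeeds with
probability at least
\[
  \Bigl(W-\frac1{\floor{1/W}+1}\Bigr)+\frac{1-W}{m+1}\ \ge\ \frac1{3(m+1)} .
\]
Indeed, both terms are nonnegative. The second suffices if $W\le\frac23$, and the
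first is at least $\frac16$ if $W>\frac23$. In both cases, repeating the run
finds $A^j$ within the stated expected time.

\smallskip\noindent\emph{The lottery.}
Choose $A^j$ with probability $\pi_j=(w_j-e_j)/D$. If $D=0$, use $\pi_j=1/n$. In
both cases $\pi_jD=w_j-e_j$. By~\eqref{eq:Aj},
\[
  \E[v_i(A_i)]\ge\frac{e_i}2+\pi_i\cdot\frac D2=\frac{w_i}2 .
\]
In $A^j$, agent $j$ has value at least $w_j/2$, and every other agent $i$ has
$v_i^+(A_i^j)\ge b_i>w_i/2$. So the lottery is ex-post $\frac12$-$\WPROP1$.
\end{proof}

Both factors are optimal, already for two agents.

\begin{proposition}\label{prop:half}
Let $\alpha,\beta\in[0,1]$ with $\beta>0$ and $\max\{\alpha,\beta\}>\frac12$.
There is an instance with one subadditive and one additive agent in which no
lottery is ex-ante $\alpha$-$\WPROP$ and ex-post $\beta$-$\WPROP1$.
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $(1-\eta)\max\{\alpha,\beta\}>\frac12$. Let
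$w=(1-\eta,\eta)$, $m\ge3/(\beta\eta)$, $v_1=u_1$ and $v_2(S)=|S|/m$. In a
$\beta$-$\WPROP1$ allocation, agent $2$ receives at least two goods. Hence
$v_1(A_1)\le v_1^+(A_1)\le\frac12$ in every outcome of an ex-post
$\beta$-$\WPROP1$ lottery. The two guarantees for agent $1$ would then imply
$\alpha w_1\le\frac12$ and $\beta w_1\le\frac12$, contrary to the choice of
$\eta$.
\end{proof}

Together with the lottery that gives everything to one random agent, this
determines all achievable pairs.

\begin{corollary}\label{cor:region}
Let $\alpha,\beta\in[0,1]$. An ex-ante $\alpha$-$\WPROP$ and ex-post
$\beta$-$\WPROP1$ lottery exists for all entitlements and all subadditive
valuations if and only if $\beta=0$ or $\max\{\alpha,\beta\}\le\frac12$.
\end{corollary}

\paragraph{Remark: Cancelable Valuations.}
Hoefer et al.~\cite{HSV} also consider \emph{cancelable} valuations, for which
$v(S\cup\{g\})>v(T\cup\{g\})$ implies $v(S)>v(T)$ whenever $g\notin S\cup T$.
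Assuming this in addition to subadditivity changes neither
Theorem~\ref{thm:expost} nor Corollary~\ref{cor:region}. For $0<\xi<1$, the
function $(1-\xi)u_r(S)+\xi|S|/m$ is subadditive. It is a strictly increasing
function of $|S|$, and hence cancelable. It differs from $u_r$ by at most $\xi$,
so the strict inequalities in both lower bounds persist for small $\xi$.

\section{Extension to Small Entitlements}\label{sec:small}

By Corollary~\ref{cor:expost}, the ex-post loss vanishes when all entitlements
are small. We show that the ex-ante loss can vanish at the same time.

\begin{theorem}\label{thm:small}
Let $0<\omega\le\frac12$, and suppose that
$\varepsilon=34\sqrt{\omega\ln(1/\omega)}$ is less than $1$. Every subadditive
instance with $\max_iw_i\le\omega$ has a lottery that is ex-ante
$(1-\varepsilon)$-$\WPROP$ and ex-post $(1-\varepsilon)$-$\WPROP1$.
\end{theorem}

Throughout this section, let $\delta=\sqrt{32\,\omega\ln(1/\omega)}$. Then
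$6\delta\le\varepsilon<1$ and $\omega\le\delta^2/22\le\delta/132$.

We first show that the total length used by \RBF\ is concentrated. We deduce that
the expected value of a solo bag is almost as large as its cost. The entitlement
that an agent does not spend on her bag is then converted into value separately.

We use Harris' inequality~\cite{Harris} in the following form. If a random set
$X\subseteq\G$ contains each good independently, $f$ is a nondecreasing set
function and $f'$ is a nonincreasing one, then
$\E[f(X)f'(X)]\le\E[f(X)]\,\E[f'(X)]$.

\begin{lemma}\label{lem:conc}
Let $\U_1,\dots,\U_r$ be demands of cost at most $\omega$ each, with total cost
$\mu\le1$. In a run of \RBF,
\[
  \Prob(\sigma_r\ge\mu+\delta)\le\omega
  \qquad\text{and}\qquad
  \Prob(\sigma_r\le\mu-\delta)\le\omega .
\]
\end{lemma}

\begin{proof}
\emph{Negative correlation.} We claim that for all $j$, all demands $\U$, and all
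$x,y>0$ with $x+y\le1$,
\begin{equation}\label{eq:neg}
  \Prob(\sigma_j\le x,\ \overline T_\U\le y)
  \le\Prob(\sigma_j\le x)\,\Prob(T_\U\le y).
\end{equation}
Let $X=\G(1-y,1]$. Up to a null event, $\overline T_\U\le y$ holds exactly if
$X\in\U$, and this indicator is nondecreasing in $X$.

Conditional on $X$, the positions of the other goods can be generated by placing
all goods uniformly in $(0,1-y]$ and deleting those of $X$. The event
$\sigma_j\le x$ depends only on the goods placed in $(0,x]$. Deleting goods can
only increase $\sigma_1,\sigma_2,\dots$, by induction and because demands are
closed under supersets. So $\Prob(\sigma_j\le x\mid X)$ is nonincreasing in $X$,
and Harris' inequality gives~\eqref{eq:neg}.

\smallskip\noindent\emph{Comparison with an independent sum.}
Let $T_1^*,\dots,T_r^*$ be independent of each other and of the positions, with
$T_j^*$ distributed as $T_{\U_j}$. Put $Z_j=T_1^*+\dots+T_j^*$ and
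$(t)_+=\max\{t,0\}$. We show by induction on $j$ that
\begin{equation}\label{eq:lower}
  \E(z-\sigma_j)_+\le\E(z-Z_j)_+\qquad\text{for all }z\le1 .
\end{equation}
This is trivial if $j=0$ or $z\le0$. Otherwise, Lemma~\ref{lem:reflect}
and~\eqref{eq:neg} give
\begin{align*}
  \E(z-\sigma_j)_+
  &=\E(z-\sigma_{j-1}-T_j)_+
   =\int_0^z\Prob(\sigma_{j-1}\le x,\ T_j\le z-x)\,dx\\
  &\le\int_0^z\Prob(\sigma_{j-1}\le x)\,\Prob(T_j^*\le z-x)\,dx
   =\E(z-T_j^*-\sigma_{j-1})_+ .
\end{align*}
Conditioning on $T_j^*$ and applying the induction hypothesis at $z-T_j^*$
proves~\eqref{eq:lower}. Since $(t-z)_+=t-z+(z-t)_+$ and
$\E[\sigma_r]\le\mu=\E[Z_r]$, we also obtain
\begin{equation}\label{eq:upper}
  \E(\sigma_r-z)_+\le\E(Z_r-z)_+\qquad\text{for all }z\le1 .
\end{equation}

\smallskip\noindent\emph{Moments.}
Consider one demand $\U$, and write $T=T_\U$ and $c=c(\U)$. Let $x,y>0$. If
$T>x+y$, then $x+y<1$, and neither $\G(0,x]$ nor $\G(x,x+y]$ is in $\U$. This
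pair of sets has the same distribution as the pair $\G(0,x]$, $\G(1-y,1]$. Apply
\eqref{eq:neg} to a run with the single demand $\U$. Complementing both events
preserves their covariance, so
\[
  \Prob(T>x+y)\le\Prob(T>x)\,\Prob(T>y).
\]
For every integer $\ell\ge1$, it follows that
\[
  \frac{\E[T^\ell]}{\ell!}
  =\int_{(0,\infty)^\ell}\Prob(T>x_1+\dots+x_\ell)\,dx_1\cdots dx_\ell
  \le c^\ell .
\]
If $|\lambda|c\le\frac12$, this yields
$\E[e^{\lambda T}]\le1+\lambda c+2\lambda^2c^2\le e^{\lambda c+2\lambda^2c^2}$.
As $\sum_jc(\U_j)^2\le\omega$, we conclude that
$\E[e^{\lambda(Z_r-\mu)}]\le e^{2\lambda^2\omega}$ whenever
$|\lambda|\omega\le\frac12$.

\smallskip\noindent\emph{Tails.}
Take $\lambda=\delta/(8\omega)$. Then $\lambda\omega\le\frac12$,
$\lambda\delta/2=2\ln(1/\omega)$ and $2\lambda^2\omega=\ln(1/\omega)$. For the
upper tail we may assume $\mu+\delta\le1$. Markov's inequality,
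\eqref{eq:upper} at $z=\mu+\delta/2$, and $(t)_+\le e^{\lambda t}/\lambda$ give
\[
  \Prob(\sigma_r\ge\mu+\delta)
  \le\frac2\delta\,\E\Bigl(Z_r-\mu-\frac\delta2\Bigr)_+
  \le\frac2{\lambda\delta}\,e^{-\lambda\delta/2+2\lambda^2\omega}
  =\frac{\omega}{2\ln(1/\omega)}\le\omega .
\]
The lower tail follows in the same way from~\eqref{eq:lower} at $z=\mu-\delta/2$,
using the exponential moment at $-\lambda$.
\end{proof}

\begin{lemma}\label{lem:value}
If $v$ is subadditive and $c(\U)\le\omega$, then
$\E[v(S_\U)]\ge(1-3\delta)\,c(\U)$.
\end{lemma}

\begin{proof}
We may assume that $c=c(\U)>0$. Run \RBF\ on $r=\ceil{(\frac12+\delta)/c}$ copies
of $\U$. Their total cost satisfies
$\frac12+\delta\le rc\le\frac12+\delta+\omega\le1$. By Lemma~\ref{lem:conc}, the
bags cover $\G(0,\frac12]$ with probability at least $1-\omega$.

The sets $\G(0,\frac12]$ and $\G(\frac12,1]$ have the same distribution and
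partition $\G$, so $\E[v(\G(0,\frac12])]\ge\frac12$. By Lemma~\ref{lem:reflect},
subadditivity and $v\le1$,
\[
  r\,\E[v(S_\U)]\ge\sum_{j=1}^r\E[v(B_j)]\ge\tfrac12-\omega .
\]
Therefore
$\E[v(S_\U)]\ge\frac{1-2\omega}{1+2\delta+2\omega}\,c
\ge(1-2\delta-4\omega)\,c\ge(1-3\delta)\,c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $t_i$ be the largest unit fraction that is at most $(1-2\delta)w_i$. Then
\[
  (1-2\delta-\omega)\,w_i\le t_i\le(1-2\delta)\,w_i .
\]
Let $\U_i=\{S:v_i^+(S)\ge t_i\}$, $c_i=c(\U_i)$ and $\mu=\sum_ic_i$. By
Lemma~\ref{lem:prop1}, the unspent amount $q_i=t_i-c_i$ is nonnegative. In
particular, $c_i\le\omega$ and $\mu\le1$.

\smallskip\noindent\emph{The lottery.}
Split $(0,1]$ into $K=\ceil{1/\delta}$ intervals of equal length, called
\emph{blocks}. Note that $K\omega\le2\omega/\delta\le\delta/11$. Reserve the last
$L=\ceil{K\sum_iq_i}$ blocks. They start at
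\[
  \zeta=1-\frac LK\ \ge\ 1-\sum_iq_i-\delta\ \ge\ \mu+\delta .
\]
Independently of the positions, assign reserved blocks to agents so that agent
$i$ receives one block with probability $Kq_i\le1$, and none otherwise. To do so,
place disjoint half-open intervals of lengths $Kq_i$ in $[0,L)$ and draw $y$
uniformly from $[0,1)$. The $h$-th reserved block goes to the agent, if any,
whose interval contains $y+h-1$.

Run \RBF\ on $\U_1,\dots,\U_n$, and let $F$ be the event $\sigma_n<\zeta$. By
Lemma~\ref{lem:conc}, $\Prob(F)\ge1-\omega$. On $F$, the run succeeds and its
bags avoid the reserved blocks. Agent $i$ then receives $B_i$ and the goods in
her block, if she has one. Our lottery is the distribution of this allocation
conditional on $F$.

\smallskip\noindent\emph{Ex-post guarantee.}
On $F$, we have $v_i^+(A_i)\ge t_i\ge(1-\varepsilon)w_i$.

\smallskip\noindent\emph{Ex-ante guarantee.}
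On $F$, the bag $B_i$ equals the set $S_i$ of Lemma~\ref{lem:reflect}, and
$v_i(S_i)<t_i$ always holds by Lemma~\ref{lem:prop1}. Hence
Lemma~\ref{lem:value} gives
\[
  \E[v_i(B_i)\one_F]\ge(1-3\delta)\,c_i-\omega t_i .
\]
The $K$ blocks partition the goods into identically distributed sets. So the set
$H$ of goods in any fixed block has $\E[v_i(H)]\ge1/K$, and thus
$\E[v_i(H)\one_F]\ge1/K-\omega$. We count only the block if agent $i$ receives
one, and only the bag otherwise. The assignment of blocks is independent of the
positions, so
\begin{align*}
  \E[v_i(A_i)\mid F]
  &\ge(1-Kq_i)\,\E[v_i(B_i)\one_F]+Kq_i\Bigl(\frac1K-\omega\Bigr)\\
  &\ge(1-K\omega)(1-3\delta)\,c_i-\omega t_i+(1-K\omega)\,q_i\\
  &\ge(1-3\delta-K\omega-\omega)\,t_i\\
  &\ge(1-5\delta-K\omega-2\omega)\,w_i\ \ge\ (1-6\delta)\,w_i .
\end{align*}
Since $6\delta\le\varepsilon$, the theorem follows.
\end{proof}

\section{Conclusions and Future Work}

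The proportionality result of Hoefer et al.~\cite{HSV} does not extend from XOS
to subadditive valuations. Ex-post, the only obstruction is that targets are
rounded up to unit fractions. For lotteries with a positive ex-post guarantee,
the worst-case factor is exactly $\frac12$ on each side, and one lottery attains
both. Both losses vanish as the largest entitlement tends to zero.

Three questions remain open. First, is there always a lottery that gives each
agent $1/\ceil{1/w_i}$ both in expectation and ex-post up to one good? By
Proposition~\ref{prop:one}, this would show that the full result of~\cite{HSV}
extends to subadditive valuations precisely for unit fractions. Second, for
entitlements at most $\omega$, the optimal common loss lies between
$\Omega(\omega)$ and $O(\sqrt{\omega\log(1/\omega)})$, and we have not determined
its order. Third, our algorithms are randomized, and we do not know whether a
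deterministic algorithm can achieve the same guarantees with polynomially many
value queries.

\end{document}
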